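# Empirical Gittins at All Loads: M/G/1 Scheduling with Load-Independent Sample Complexity

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study how many job size samples are needed to nearly minimize mean response time in an M/G/1 queue with unknown job sizes. The benchmark is the Gittins policy, which is optimal when the size distribution is known [11]. Existing guarantees are of two kinds.

(a) For distributions with $k$ atoms, each of mass at least $q$, Ramakrishna, Harlev, and Scully [7, Theorem 2.6] analyze *empirical Gittins*, the Gittins policy of the empirical distribution. With $O(\frac{1}{q\varepsilon^2}\log\frac k\delta)$ samples, it is a $(1+\varepsilon)$-approximation with probability $1-\delta$, whatever the load.

(b) For continuous distributions, empirical Gittins and its variants converge to optimal at each fixed load [4, 8].

The load independence in (a) does not carry over to (b). For uniform job sizes, we show that the policy of [7] built from $n$ samples is typically at least $n$ times worse than optimal in heavy traffic. This raises a question: *can finitely many samples from a continuous distribution yield one policy that is near-optimal at every load?*

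### 1.1 Our Work: One Policy for Every Load

In heavy traffic, a policy stores most of its work in jobs waiting at its worst-ranked age. The optimal policy chooses an age where the mean remaining size is large. Empirical Gittins instead lets its few largest samples determine this age. We give two corrections: a *ceiling rule* for light tails and a foreground-background (*FB*) *rule* for heavy tails.

Our main result, Theorem 2.8, is that
$$O\Big(\frac{1}{q\varepsilon^2}\log\frac1\delta\Big)$$
samples give a $(1+\varepsilon)$-approximation **at all loads simultaneously**. The support size no longer appears, and $q$ is now a tail probability. For light tails, it is the probability of reaching an age where the mean remaining size is nearly maximal.

The theorem covers every distribution with bounded mean remaining size, including all bounded and all phase-type distributions. It also covers lognormal, Weibull, and all regularly varying tails. The right rule can be chosen from the data (Corollary 2.9).

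Section 3 gives two converses. The dependence on $q$, $\varepsilon$, and $\delta$ is optimal. Moreover, if the mean remaining size is merely required to grow slowly, no learned rank function guarantees even a finite ratio.

### 1.2 Related Work: Learned and Robust Gittins Policies

The closest work is [8], the sequel to [7]. It gives finite-sample bounds for empirical Gittins under arbitrary distributions and improves their rates by truncation. We take from it two ideas: comparing tails instead of densities, and extending the WINE identity of [9] to a misspecified rank function. Gast, Gaujal, and Obrecht [4] prove fixed-load convergence of a shifted variant for Lipschitz densities bounded below on a bounded support. Moseley et al. [6] make Gittins robust for mean completion time. Our contribution is uniformity in load beyond finite support, with the optimal number of samples.

Our two rules reflect the known structure of Gittins under increasing and decreasing hazard rates [1]. The role of the largest mean remaining size and of the worst-ranked age appears in [10, 14]. Lemmas 2.2 and 2.3 adapt tools from [9, 11, 12], and Lemma 3.1(b) adapts [13, Proposition 4.7]. We include their proofs.

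## 2. RESULTS FOR GENERAL JOB SIZE DISTRIBUTIONS

Jobs arrive at rate $\lambda$. Their size $S>0$ has tail $\bar F(t)=\mathbb P[S>t]$, and $\rho=\lambda\mathbb E[S]<1$. Preemption is free. A SOAP policy [12] assigns each age a rank and serves a job of least rank. Ties are broken first-come-first-served (FCFS). We measure a policy by
$$\mathcal R(\pi)=\sup_{0<\rho<1}\frac{\mathbb E[T_\pi]}{\mathbb E[T_{\rm Gittins}]}=\sup_{0<\rho<1}\frac{\mathbb E[N_\pi]}{\mathbb E[N_{\rm Gittins}]},$$
where $T$ is response time and $N$ is the number of jobs present.

A *tail* is any nonincreasing right-continuous function $\bar P:[0,\infty)\to[0,\infty)$. Its Gittins rank function is
$$r_P(a)=\inf_{b>a}J_P(a,b),\qquad J_P(a,b)=\frac{\int_a^b\bar P}{\bar P(a)-\bar P(b)},$$
where $J_P=\infty$ if the denominator vanishes. Let $H_P(a)=\int_a^\infty\bar P$. We omit the subscript $F$. The mean remaining size is $m(a)=H(a)/\bar F(a)$, defined where $\bar F(a)>0$.

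**Definition 2.1.** The distribution is *$(\varepsilon,q)$-light* if $M=\sup_a m(a)$ is finite and some age $a^*$ has $\bar F(a^*)\ge q$ and $m(a^*)\ge(1-\varepsilon)M$.

It is *$(\varepsilon,q)$-heavy* if there are an age $a^*>0$ with $\bar F(a^*)\ge q$ and a tail $\bar P$ with $|\bar P-\bar F|\le\varepsilon\bar F$ such that, whenever $a<b<t$ and $b\ge a^*$,
$$\big(\bar P(b)-\bar P(t)\big)\int_a^b\bar P\;\le\;\big(\bar P(a)-\bar P(b)\big)\int_b^t\bar P.\tag{2.1}$$

Condition (2.1) says $J_P(a,b)\le J_P(b,t)$. Hence $r_P(a)\le r_P(b)$ whenever $a\le b$ and $b\ge a^*$. Taking $a=0$ bounds the hazard rate of $\bar P$ beyond $a^*$, so $\bar P$ is positive and continuous there.

These two classes contain the standard examples.

- A finite-support distribution is $(0,q)$-light with $q$ the mass at its largest size.
- Any bounded distribution is $(0,q)$-light for some $q>0$. This is because $m$ is upper semicontinuous and tends to $0$ at the end of the support.
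- If $m(a)\le m(0)$ for all $a$, as for increasing hazard rates, the distribution is $(0,1)$-light.
- If the hazard rate decreases to $0$ on some $[x,\infty)$, the distribution is $(0,q)$-heavy for some $q>0$. Indeed, $1/J$ is an average of the hazard rate, which gives (2.1) for $a\ge x$. For $a<x$, $J(a,b)$ stays bounded as $b\to\infty$ while $\inf_tJ(b,t)\to\infty$.
- A regularly varying tail of index $-\alpha$ is $(\varepsilon,q)$-heavy for every $\varepsilon>0$ and some $q>0$. By [2, Theorem 1.8.2], it is asymptotic to $e^{f(\log t)}$ with $f'\to-\alpha$ and $f''\to0$, whose hazard rate eventually decreases to $0$. Splicing a multiple of this function onto $\bar F$ at a large age gives $\bar P$.

Throughout this section, $O(\cdot)$ hides only absolute constants, and $\varepsilon$ and $\eta$ are smaller than an absolute constant. The argument has three steps:

- (Section 2.1) We reduce near-optimality to inequalities that do not involve the load.
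- (Section 2.2) We verify them for policies built from a misspecified tail.
- (Section 2.3) We show that samples provide a sufficiently accurate tail.

### 2.1 Comparing Rank Functions at All Loads

For $\theta>0$, let
$$V_P(a,\theta)=\min_{t\in[a,\infty]}\Big\{\theta\int_a^t\bar P+\bar P(t)\Big\}.$$
The objective is lower semicontinuous, so it has a smallest minimizer $z_P(a,\theta)$.

**Lemma 2.2.** *The age $z_P(a,\theta)$ is the first $t\ge a$ with $r_P(t)\ge1/\theta$, or $\infty$ if there is none. The function $V_P(a,\cdot)$ is concave, has derivative $\int_a^{z_P(a,\theta)}\bar P$ almost everywhere, and increases to $\bar P(a)$. If $\bar P$ is integrable, then $V_P(a,0+)=0$, and*
$$D_P(\theta):=\max_{t\in[0,\infty]}\{\theta H_P(t)-\bar P(t)\}=\int_0^\theta H_P(z_P(0,s))\,ds$$
*is nonnegative, nondecreasing, and convex.*

*Proof.* The inequality $r_P(t)\ge1/\theta$ says that no later point has a smaller objective than $t$. The first such $t$ is the smallest minimizer. A minimum of affine functions is concave, and the slope of an active one is a supergradient. If $\bar P(a)>0$, then $z_P(a,\theta)\to a$ as $\theta\to\infty$, so right-continuity gives the limit. For integrable $\bar P$, use $V_P(a,\theta)\le\theta H_P(a)$ and $D_P(\theta)=\theta H_P(0)-V_P(0,\theta)$. ∎

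Now let $\tilde r$ be another rank function, and let $\tilde z(a,\theta)$ be the first $t\ge a$ with $\tilde r(t)\ge1/\theta$, or $\infty$ if there is none. This is well defined for all the rank functions we use. Using the *true* tail, define
$$\tilde X(a,\theta)=\int_a^{\tilde z(a,\theta)}\bar F,\qquad \tilde\tau(\theta)=\int_0^\infty\tilde X(a,\theta)\,da,$$
$$\tilde u(\theta)=1-\lambda\tilde X(0,\theta)=1-\rho+\lambda H(\tilde z(0,\theta)),$$
$$\tilde V(a,\theta)=\int_0^\theta\tilde X(a,s)\,ds,\qquad \tilde D(\theta)=\int_0^\theta H(\tilde z(0,s))\,ds,\qquad \tilde h(a)=\frac{\tilde V(a,\infty)}{\bar F(a)}.$$
When $\tilde r=r_F$ we drop the tildes. This agrees with the notation of Lemma 2.2, which also gives $h\equiv1$.

If the jobs present have ages $a_j$ and sizes $S_j$, the *relevant work* is
$$W(\theta)=\sum_j\big(\min\{S_j,\tilde z(a_j,\theta)\}-a_j\big).$$
A policy *respects* $\tilde r$ if the following hold for almost every $\theta$:

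- $\mathbb E[W(\theta)]<\infty$.
- Ages with $\tilde r\ge1/\theta$ are served only when $W(\theta)=0$.
- Each jump of $W(\theta)$ not caused by an arrival comes from a single job and starts from $0$.

**Lemma 2.3.** *Under any SOAP policy,*
$$\mathbb E\Big[\sum_j\tilde h(a_j)\Big]\ge\lambda\int_0^\infty\frac{\tilde\tau}{\tilde u}\,d\theta,$$
*with equality if the policy respects $\tilde r$. In particular, $\mathbb E[N_{\rm Gittins}]\ge\lambda\int_0^\infty\tau/u\,d\theta$.*

*Proof.* Fix $\theta$. A job of age $a$ contributes $Z(a)-a$ to $W$, where $Z(a)=\min\{S,\tilde z(a,\theta)\}$ is nondecreasing and $Z(0-)=0$. The set $\{a<S:Z(a)>a\}$ is a disjoint union of intervals, on each of which $Z$ equals the right endpoint. On entry to such an interval, $Z$ jumps by its length. The job's jumps $\Delta$ therefore satisfy
$$\sum\Delta^2/2=\int_0^S(Z(a)-a)\,da,$$
which has mean $\tilde\tau(\theta)$.

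Over a busy period, $W^2/2$ has no net change and service is delivered at rate $1$. The chain rule for functions of bounded variation gives
$$\int W\,dt\ \ge\sum_{\text{arrivals}}W_-\Delta+\sum_{\text{all jumps}}\Delta^2/2.$$
The omitted terms come from continuous growth of $Z$, from simultaneous jumps, and from $W_-\Delta$ at non-arrival jumps. They are nonnegative, and they vanish if the policy respects $\tilde r$.

By the renewal-reward theorem and the fact that Poisson arrivals see time averages,
$$\mathbb E[W]\ge\lambda\tilde X(0,\theta)\mathbb E[W]+\lambda\tilde\tau(\theta).$$
Thus $\mathbb E[W(\theta)]\ge\lambda\tilde\tau(\theta)/\tilde u(\theta)$, with equality in the respecting case. Since the scheduler does not see sizes, conditioning on the ages gives $\mathbb E[W(\theta)]=\mathbb E\sum_j\tilde X(a_j,\theta)/\bar F(a_j)$. Integrate over $\theta$. ∎

The factor $1/\tilde u$ can be as large as $1/(1-\rho)$, and $\tilde u$ need not be close to $u$ pointwise. The next lemma needs only integrated comparisons, and neither involves $\lambda$.

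**Lemma 2.4.** *Let $\kappa\ge1$. Suppose that for all $\theta>0$,*
$$\int_0^\infty\tilde V(a,\theta)\,da\le\kappa\int_0^\infty V(a,\theta)\,da,\tag{A}$$
$$\tilde D(\theta)\ge D(\theta/\kappa).\tag{B}$$
*Then at every load, a policy that respects $\tilde r$ has $\mathbb E\sum_j\tilde h(a_j)\le\kappa^3\,\mathbb E[N_{\rm Gittins}]$.*

*Proof.* We use Hardy's lemma: if $f_1,f_2\ge0$ and $\int_0^\theta f_1\le\int_0^\theta f_2$ for all $\theta$, then $\int f_1w\le\int f_2w$ for every nonincreasing $w\ge0$. Note that $\tau,\tilde\tau$ are nonincreasing and $u,\tilde u$ are nondecreasing.

Let $v(\theta)=u(\theta/\kappa)/\kappa$. By (B),
$$\int_0^\theta v=\frac{(1-\rho)\theta}{\kappa}+\lambda D(\theta/\kappa)\le\int_0^\theta\tilde u.$$
Let $I=\int\tilde\tau/\tilde u$, which is at most $\kappa\mathbb E[S]/(1-\rho)$ by (A). Hardy's lemma with $w=\tilde\tau/\tilde u^2$ gives $\int v\tilde\tau/\tilde u^2\le I$. Cauchy–Schwarz then gives $I^2\le I\int\tilde\tau/v$.

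Condition (A) says $\int_0^\theta\tilde\tau\le\kappa\int_0^\theta\tau$. Hardy's lemma with $w=1/v$ therefore gives
$$I\le\int\frac{\tilde\tau}{v}\le\kappa\int\frac\tau v\le\kappa^2\int\frac{\tau(\theta/\kappa)}{u(\theta/\kappa)}\,d\theta=\kappa^3\int\frac\tau u.$$
Apply Lemma 2.3 to both sides. ∎

### 2.2 Gittins with a Misspecified Tail

Let $\bar G$ be a tail that is a step function with finitely many jumps. Before the last jump, $r_G$ is continuous and strictly decreasing between jumps. So for all but finitely many $\theta$, a job scheduled by $r_G$ re-enters $\{r_G<1/\theta\}$ only by being served alone while its rank falls through $1/\theta$. This verifies the jump condition in the definition of "respects" for both policies below.

Samples estimate small tail probabilities poorly, so we let the relative error grow below a level $p$. Define
$$\psi(x)=\max\{x,\,p^{2/3}x^{1/3}\},\qquad\phi(x)=p^{2/3}\min\{x,p\}^{1/3}.$$
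Both are nondecreasing and at most double when $x$ doubles. Also $\phi\le p$ and $\phi(x)\le\psi(x)\le x+\phi(x)$.

**Lemma 2.5.** *Suppose $g\ge0$ vanishes where $\bar P=0$, and $\int_t^\infty g\bar P\le\bar P(t)$ for all $t\ge a$. Then*
$$\int_a^\infty g\,\psi(\bar P)\le\int_a^\infty g\bar P+3\phi(\bar P(a)).$$

*Proof.* Let $\mu$ have density $g\bar P$ on $[a,\infty)$. By right-continuity, $\mu\{\bar P\le x\}\le\min\{x,\bar P(a)\}$. The difference of the two integrals is
$$\int_1^\infty\mu\{\bar P\le py^{-3/2}\}\,dy\le\int_0^\infty\min\{\bar P(a),\,p,\,py^{-3/2}\}\,dy=3\phi(\bar P(a)).\qquad∎$$

**Theorem 2.6 (Light tails).** *Let $F$ be $(\eta,4p)$-light. Let $\bar G$ be the tail of a finite-support distribution such that*
$$|\bar G-\bar F|\le\eta\,\psi(\bar F)\ \text{ everywhere},\qquad \bar F/2\le\bar G\le2\bar F\ \text{ wherever }\bar G>0.\tag{2.2}$$
*Let $c=\max\{r_G(a):\bar G(a)\ge p\}$. Then the policy $\pi$ with rank function $\tilde r=\min\{r_G,c\}$ has $\mathcal R(\pi)\le1+O(\eta)$.*

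*Proof.* Put $\theta_0=1/c$ and $q=\bar F(a^*)\ge4p$. Let $b$ be the first age with $r_G(b)=c$. We have $\tilde z=\infty$ for $\theta<\theta_0$ and $\tilde z=z_G$ for $\theta\ge\theta_0$. Since $\mathbb E[S^2]=2\int H\le2M\mathbb E[S]$, the mean workload is finite, and $\pi$ respects $\tilde r$.

Lemma 2.5 with $g=1/M$ on $\{\bar F>0\}$ gives
$$\int_t^\infty\psi(\bar F)\le H(t)+3pM.\tag{2.3}$$
Consequently,
$$|\bar G-\bar F|\le\eta(\bar F+p),\qquad|H_G-H|\le\eta(H+3pM).\tag{2.4}$$
Thus $\bar G(t)<p$ implies $\bar F(t)\le2p$. Also $\bar F(b)\ge p/2$ by (2.2).

*Step 1: the ceiling is close to $M$.* Let $\xi=\theta_0M$. By (2.4), the objectives defining $D_G(\theta)$ and $D(\theta)$ differ at $t$ by at most $\eta(1+\theta M)(\bar F(t)+3p)$.

For $\theta<\theta_0$, the maximizer $z_G(0,\theta)$ has $r_G>c$, so $\bar G<p$ there. Letting $\theta\uparrow\theta_0$ gives the upper bound below, and evaluating at $a^*$ gives the lower bound:
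$$q(\xi-1)-3\eta q(1+\xi)\le D_G(\theta_0)\le2p(\xi-1)_++5\eta p(1+\xi).$$
Since $q\ge4p$, this forces $\xi\le1+O(\eta)$. In the other direction, (2.4) gives
$$c\le H_G(b)/\bar G(b)\le m(b)+O(\eta M).$$
Together these imply $m(b)\ge M/2$ and
$$|\theta_0M-1|=O(\eta),\qquad D_G(\theta_0)=O(\eta p),\qquad H(b)\ge pM/4.\tag{2.5}$$

*Step 2: $\tilde V$ is close to $V$.* Fix $a$ and $\theta$, and let $\mathcal E=\eta\big(V(a,\theta)+\phi(\bar F(a))\big)$. We claim
$$|\tilde V(a,\theta)-V(a,\theta)|=O(\mathcal E).\tag{2.6}$$

We first compare $V_G$ with $V$. For $P\in\{F,G\}$, optimality of $z_P(a,\theta)$ shows that $g=\theta\mathbf 1_{[a,z_P(a,\theta))}$ satisfies the hypothesis of Lemma 2.5. Evaluating the objective of $V_G$ at $z_F$ gives
$$V_G\le(1+\eta)V+4\eta\phi(\bar F(a)).$$
Next evaluate the objective of $V$ at $z_G$. On $[a,z_G)$ we have $\bar G>0$, so $|\bar F-\bar G|\le2\eta\psi(\bar G)$. At the endpoint, $(1-\eta)\bar F(z_G)\le\bar G(z_G)+\eta\phi(\bar F(a))$. Hence
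$$V\le(1+2\eta)V_G+O(\eta)\phi(\bar F(a)).$$
Therefore $|V_G-V|=O(\mathcal E)$.

If $\theta\le\theta_0$, then $\tilde V=\theta H(a)$. Since $\bar F\ge H/M$,
$$\min\{\theta,1/M\}H(a)\le V(a,\theta)\le\theta H(a).\tag{2.7}$$
So $V\le\tilde V\le(1+O(\eta))V$ by (2.5), which proves (2.6) in this case.

If $\theta>\theta_0$, let $g(t)$ be the length of $\{s\in(\theta_0,\theta):z_G(a,s)>t\}$. Then
$$\tilde V(a,\theta)-\tilde V(a,\theta_0)=\int_a^\infty g\bar F,\qquad V_G(a,\theta)-V_G(a,\theta_0)=\int_a^\infty g\bar G.$$
For $t\ge a$ we have $z_G(a,s)\le z_G(t,s)$, so $\int_t^\infty g\bar G\le V_G(t,\infty)=\bar G(t)$. Also $g$ vanishes on $[a,\infty)$ wherever $\bar G$ does. By Lemma 2.5, the two integrals differ by at most $2\eta\int_a^\infty g\psi(\bar G)=O(\mathcal E)$. Combining this with the comparisons already made at $\theta$ and $\theta_0$ proves (2.6).

*Step 3: condition (A).* Step 2 gives (A) for $\theta\le\theta_0$. For $\theta>\theta_0$, (2.7) gives $V(a,\theta)\ge H(a)/(2M)$. By Jensen's inequality,
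$$\int_0^\infty H\ge a^*H(a^*)+\tfrac12\mathbb E[(S-a^*)_+^2]\ge qM\Big(\frac{a^*}2+\frac M8\Big).$$
By (2.3),
$$\int_0^\infty\phi(\bar F)\le pa^*+H(a^*)+3pM\le q(a^*+2M).$$
So $\int\phi(\bar F)=O(\int V(a,\theta)\,da)$, and integrating (2.6) gives (A) with $\kappa=1+O(\eta)$.

*Step 4: condition (B).* Let $\theta\ge\theta_0$ and $\kappa_1=(1+\eta)/(1-\eta)$. By Lemma 2.2 and (2.4),
$$(1+\eta)\tilde D(\theta)\ge D_G(\theta)-D_G(\theta_0)-3\eta pM\theta,$$
$$D_G(\theta)\ge(1+\eta)D(\theta/\kappa_1)-\eta p(1+3M\theta).$$
With (2.5), these give $\tilde D(\theta)\ge D(\theta/\kappa_1)-C_1\eta pM\theta$ for an absolute constant $C_1$.

Beyond $\theta_0$ we have $\tilde z(0,\cdot)\le b$, so $\tilde D$ has slope at least $H(b)\ge pM/4$. This absorbs the error:
$$\tilde D\big((1+4C_1\eta)\theta\big)\ge D(\theta/\kappa_1).$$
This proves (B) at arguments of at least $(1+4C_1\eta)\theta_0$. Since $D$ vanishes on $(0,1/M]$, (2.5) gives (B) at smaller arguments too, for a suitable $\kappa=1+O(\eta)$.

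*Step 5: counting jobs.* Letting $\theta\to\infty$ in (2.6), and using $\bar F(b)\ge p/2$,
$$\tilde h(a)\ge1-O(\eta)-O(\eta)\,\mathbf 1\{a>b\}\,(p/\bar F(a))^{2/3}.\tag{2.8}$$

To bound the last term, tag a job. While it is present, no later arrival passes age $b$, since that age has the worst rank and the tagged job wins ties. So when the tagged job is first served at age $b$, all other jobs present are later arrivals waiting at age $b$. From then until it departs, the server works only on it and on the first $b$ units of new arrivals. Given its size $S$, the busy period formula bounds the mean time it spends past age $b$ by
$$\frac{(S-b)_+}{1-\rho+\lambda H(b)}\le\frac{\rho\,(S-b)_+}{\lambda H(b)},$$
where we used $\lambda H(b)\le\rho$.

Generate $S$ from a uniform variable $U$ so that $S>t$ exactly when $U<\bar F(t)$. Then $\bar F(a)>U$ throughout the job's life. By Little's law, (2.3), and (2.5),
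$$\mathbb E\sum_{j:\,a_j>b}\Big(\frac p{\bar F(a_j)}\Big)^{2/3}\le\frac{\rho\,\mathbb E[(p/U)^{2/3}(S-b)_+]}{H(b)}=\frac{3\rho}{H(b)}\int_b^\infty p^{2/3}\bar F^{1/3}\le39\rho.$$
Summing (2.8) over jobs and applying Lemma 2.4 gives
$$(1-O(\eta))\,\mathbb E[N_\pi]\le\kappa^3\mathbb E[N_{\rm Gittins}]+O(\eta)\rho.$$
Since $\rho\le\mathbb E[N_{\rm Gittins}]$, the theorem follows. ∎

**Theorem 2.7 (Heavy tails).** *Let $F$ be $(\eta,q)$-heavy for some $q>0$, with $\bar P$ and $a^*$ as in Definition 2.1. Let the step function $\bar G$ have its last jump at $\ell\ge a^*$, and suppose $|\bar G-\bar F|\le\eta\bar F$ on $[0,\ell]$. Let $\pi$ rank ages below $\ell$ by $r_G$, and rank all other ages behind them in increasing order of age. Then $\mathcal R(\pi)\le1+O(\eta)$.*

*Proof.* Let $\theta_0=1/r_P(\ell)$, which is positive and finite. For the analysis only, define
$$\tilde r=\min\{r_G,r_P(\ell)\}\ \text{ on }[0,\ell),\qquad\tilde r=r_P\ \text{ on }[\ell,\infty).$$
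By (2.1), $\tilde z=z_P$ for $\theta<\theta_0$, and $\tilde z=z_G$ for $\theta\ge\theta_0$. Moreover, $\pi$ gives priority to every set $\{\tilde r<1/\theta\}$. Choose $\gamma=1+O(\eta)$ to bound the ratios, in both directions, between $\bar F$ and $\bar P$ everywhere and among $\bar F,\bar P,\bar G$ on $[0,\ell]$.

*Condition (A).* If $\theta\le\theta_0$ or $a\ge\ell$, then $\tilde z(a,s)=z_P(a,s)$ for all $s<\theta$. Hence $\tilde V=(1\pm O(\eta))V_P$.

Otherwise, the minima defining $V_G$ and $V_P$ at $\theta_0$ and at $\theta$ are all attained in $[a,\ell]$. So $V_G=(1\pm O(\eta))V_P$ at both values, and
$$\begin{aligned}\tilde V(a,\theta)&=(1\pm O(\eta))\big[V_P(a,\theta_0)+V_G(a,\theta)-V_G(a,\theta_0)\big]\\&=(1\pm O(\eta))V_P(a,\theta).\end{aligned}$$
Since $V_P=(1\pm O(\eta))V$, we obtain (A) and $\tilde h\ge1-O(\eta)$.

In particular, $\tilde\tau(\theta)<\infty$ for all $\theta>0$. For $\theta<\theta_0$, $W(\theta)$ is the workload of an M/G/1 queue with sizes $\min\{S,z_P(0,\theta)\}$, whose second moment is $2\tilde\tau(\theta)$. So it has finite mean. As $W(\theta)$ is nonincreasing in $\theta$, $\pi$ respects $\tilde r$.

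*Condition (B).* For $t\le\ell$, put $H^\circ(t)=\int_t^\ell\bar G+H_P(\ell)$. Let
$$D^\circ(\theta)=\max_{t\le\ell}\{\theta H^\circ(t)-\bar G(t)\}=\theta H^\circ(0)-V_G(0,\theta),$$
which has derivative $H^\circ(z_G(0,\theta))$ almost everywhere. Since $\gamma H\ge H_P$ and $\gamma H\ge H^\circ$,
$$\gamma\tilde D(\theta)\ge D_P(\min\{\theta,\theta_0\})+\big(D^\circ(\theta)-D^\circ(\theta_0)\big)_+.$$

We claim the right side is at least $D_P(\theta/\gamma^4)$. This is immediate for $\theta\le\gamma^4\theta_0$. For larger $\theta$, the maximum defining $D_P(\theta/\gamma^2)$ is attained in $[0,\ell]$. Comparing objectives then gives $D^\circ(\theta)\ge D_P(\theta/\gamma^2)$ and $D^\circ(\theta_0)\le D_P(\gamma^2\theta_0)$. Since $D_P$ is convex and nondecreasing,
$$D_P(\theta/\gamma^2)-D_P(\gamma^2\theta_0)\ge D_P(\theta/\gamma^4)-D_P(\theta_0),$$
which proves the claim.

Comparing objectives once more gives $D_P(s)\ge\gamma D(s/\gamma^2)$. So (B) holds with $\kappa=\gamma^6$, and Lemma 2.4 finishes the proof. ∎

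### 2.3 Performance Bound for the Empirical Rules

Let $\bar F_n$ be the empirical tail of $n$ independent samples, and set
$$p=\frac{48}{n\varepsilon^2}\log\frac2\delta.$$

- The **ceiling rule** is the policy of Theorem 2.6 with $\bar G=\bar F_n\cdot\mathbf 1\{\bar F_n\ge5\varepsilon^{3/2}p\}$.
- The **FB rule** is the policy of Theorem 2.7 with $\bar G=\max\{\bar F_n,p\}$ and $\ell=\min\{t:\bar F_n(t)\le p\}$.

Neither rule uses $q$ or the arrival rate.

**Theorem 2.8 (Performance guarantee at all loads).** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds for all $\varepsilon\in(0,\varepsilon_0]$, $\delta\in(0,1)$, and $q>0$. Suppose $F$ is $(\varepsilon,q)$-light and $\pi$ is the ceiling rule, or $F$ is $(\varepsilon,q)$-heavy and $\pi$ is the FB rule. Then*
$$\mathbb P\big[\mathcal R(\pi)\le1+C\varepsilon\big]\ge1-\delta\qquad\text{whenever}\qquad n\ge\frac{192}{q\varepsilon^2}\log\frac2\delta.$$

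For finite support, take $q$ to be the mass at the largest size. On the event in the proof, $\bar F_n\ge p$ at every reachable age, so the ceiling rule coincides with empirical Gittins. Up to absolute constants, Theorem 2.8 thus contains [7, Theorem 2.6], removes its $\log k$ term, and needs no lower bound on the other atoms.

*Proof of Theorem 2.8.* The condition on $n$ says $q\ge4p$. Write $\bar F_n(t)=\Gamma(\bar F(t))$, where $\Gamma(x)$ is the fraction of $n$ independent uniform variables below $x$. The process $\Gamma(x)/x$ is a reverse martingale. As in [16], Doob's inequality and the binomial Chernoff bound give, for $0<\beta\le1$,
$$\mathbb P\Big[\sup_{x_0\le x\le1}|\Gamma(x)/x-1|>\beta\Big]\le2e^{-nx_0\beta^2/3}.$$

Apply this with $x_i=p8^{-i}$ and $\beta_i=\varepsilon4^{i-1}$ for $1\le i\le K$, where $K$ is the last index with $\beta_K\le1/2$. The total failure probability is at most $\sum_{i\ge1}2(\delta/2)^{2^i}\le\delta$. Outside this event, the relative error is at most $\varepsilon$ for $x\ge p/8$, and
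$$|\Gamma(x)-x|\le\min\{\varepsilon\psi(x),\,x/2\}\qquad\text{for }x\ge x_K.\tag{2.9}$$
Since $\beta_K>1/8$, we have $x_K<3\varepsilon^{3/2}p$.

*Ceiling rule.* If $\bar G(t)>0$, then $\bar F(t)>x_K$, because $\Gamma(x_K)<5\varepsilon^{3/2}p$. So (2.9) applies. If $\bar G(t)=0$, then (2.9) forces $\bar F(t)\le10\varepsilon^{3/2}p$, which implies $\bar F(t)\le5\varepsilon\psi(\bar F(t))$. Thus (2.2) holds with $\eta=5\varepsilon$, and Theorem 2.6 applies.

*FB rule.* We have $\bar F_n(a^*)>p$, so $\ell>a^*$. For $t<\ell$, the inequality $\bar F_n(t)>p$ forces $\bar F(t)\ge p/(1+\varepsilon)$. Hence $\bar G$ has relative error at most $\varepsilon$ on $[0,\ell)$.

Continuity of $\bar P$ at $\ell$ gives $\bar F(\ell)\ge p(1-\varepsilon)/(1+\varepsilon)^2\ge p/8$. It follows that $(1-\varepsilon)\bar F(\ell)\le\bar F_n(\ell)\le p$. So $\bar G(\ell)=p$ has relative error at most $5\varepsilon$, and Theorem 2.7 applies with $\eta=5\varepsilon$. ∎

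The learner need not be told which case holds. The following selection argument is in the style of Dembo and Peres [3].

**Corollary 2.9.** *There is one learner, given only $\varepsilon$, $\delta$, and the samples, with the following property. If $F$ is $(\varepsilon,q)$-light or $(\varepsilon,q)$-heavy for some $q>0$, there is a finite $n_0(F,\varepsilon)$ such that $n\ge n_0\log(2/\delta)$ implies $\mathbb P[\mathcal R(\pi)\le1+C\varepsilon]\ge1-2\delta$.*

*Proof.* For positive integers $i,j$, let $\mathcal L_j$ contain the distributions with $H\le j\bar F$. Let $\mathcal H_{i,j}$ contain those with $\mathbb P[S\ge j+1]\ge1/i$ that admit a tail $\bar P$ as in Definition 2.1 with $a^*=j$. These classes cover the distributions in the statement.

Each class is closed under weak convergence among job size distributions. For $\mathcal L_j$ use Fatou's lemma, and for $\mathcal H_{i,j}$ apply Helly's selection theorem to the tails $\bar P$. In both cases the defining inequalities pass to the limit at continuity points, and then everywhere by right-continuity.

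List the classes in a fixed order. The learner finds the first class within Lévy distance $d_n=\sqrt{\log(2/\delta)/(2n)}$ of the empirical distribution, and uses that class's rule. By [5], $\sup_t|\bar F_n(t)-\bar F(t)|\le d_n$ with probability at least $1-\delta$. On this event, the first class containing $F$ qualifies. The finitely many earlier classes are at positive distance from $F$, so none qualifies once $d_n$ is small enough. Now apply Theorem 2.8. ∎

## 3. LOWER BOUNDS

In this section, a *learner* is a measurable, possibly randomized, map from samples to SOAP policies with upper semicontinuous rank functions and FCFS tie-breaking. Both rules above are learners. For such a policy, let $y(x)$ be the first age in $[0,x]$ of maximal rank.

Let $w_x$ be the mean workload when sizes are truncated at $x$, and let $w=w_\infty$:
$$w_x=\frac{\lambda\mathbb E[\min\{S,x\}^2]}{2(1-\rho+\lambda H(x))}.$$

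**Lemma 3.1.** *Suppose $\mathbb E[S^2]<\infty$.*

*(a) If $\bar F(a)>0$, then $\mathbb E[N_{\rm Gittins}]\le w/m(a)+\lambda w_a+2$.*

*(b) If $\bar F(x)>0$ and $y=y(x)$, then*
$$\mathbb E[N_\pi]\ge\frac{w_x}{m(y)+(1-\rho)/(\lambda\bar F(y))}.$$

*Proof.* (a) Gittins is no worse than the policy that prioritizes ages below $a$ and uses FCFS within both groups. Under that policy, the mean number of jobs below age $a$ is at most $\lambda w_a+1$, and at most one job is past age $a$. Each job at age exactly $a$ holds expected work $m(a)$, so there are at most $w/m(a)$ of them on average.

(b) A job of size greater than $y$ must be served at age $y$. At that moment, every earlier arrival has finished or passed age $x$, and every later arrival has finished or reached age $y$. So its response time is at least a busy period of $y$-truncated arrivals, started by the $x$-truncated work it found. This has mean at least $w_x/(1-\rho+\lambda H(y))$. Such jobs arrive at rate $\lambda\bar F(y)$, and Little's law gives the bound. ∎

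The fallback in [7] ranks jobs older than the largest sample behind all others. Our first lower bound shows why this must change.

**Proposition 3.2.** *Let $S$ be uniform on $[0,1]$ and $\ell<1$. Any SOAP policy that prioritizes ages below $\ell$ over ages above $\ell$, with any tie-breaking, has $\mathcal R\ge1/(1-\ell)$. In particular, empirical Gittins with the fallback of [7] has $\mathcal R\ge n$ with probability at least $1-1/e$.*

*Proof.* Jobs below age $\ell$ form a work-conserving queue with bounded sizes and load at most $1-(1-\ell)^2$. Their mean number therefore stays bounded as $\rho\to1$. Every other job holds expected work at most $(1-\ell)/2$, so
$$\liminf_{\rho\to1}\mathbb E[N_\pi]/w\ge2/(1-\ell).$$
Lemma 3.1(a) with $a=0$ gives $\mathbb E[N_{\rm Gittins}]\le2w+2$. Finally, the largest sample exceeds $1-1/n$ with probability at least $1-1/e$. ∎

**Theorem 3.3 (The sample bound is optimal).** *Let $0<q,\varepsilon\le1/8$. Suppose a learner achieves $\mathcal R\le1+\varepsilon$ with probability at least $1-\delta$ on every three-point distribution whose atoms have mass at least $q$. Then*
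$$n\ge\frac1{256\,q\varepsilon^2}\log\frac1{4\delta}.$$

*Proof.* Let $F_\pm$ put masses $1-4q$, $2q(1\mp4\varepsilon)$, and $2q(1\pm4\varepsilon)$ on sizes $1$, $3$, and $7$. Then $m(0)\le m(1)=4\pm8\varepsilon$ and $m(3)=4$, and $m$ decreases between atoms. Apply Lemma 3.1, letting $x\uparrow7$ and then $\rho\uparrow1$. Since $y(x)$ is nondecreasing, there are two cases.

- If $y(x)<3$ for all $x<7$, then under $F_-$ we get $\mathcal R\ge4/(4-8\varepsilon)>1+\varepsilon$.
- If $y(x)\ge3$ for all $x$ near $7$, then under $F_+$ we get $\mathcal R\ge1+2\varepsilon$.

The learner therefore distinguishes $F_+$ from $F_-$ with each error probability at most $\delta$. By the Bretagnolle–Huber inequality [15, Chapter 2], the two errors sum to at least $\frac12e^{-n\,\mathrm{KL}}$. Here
$$\mathrm{KL}(F_+\|F_-)=16q\varepsilon\log\frac{1+4\varepsilon}{1-4\varepsilon}\le256q\varepsilon^2.\qquad∎$$

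**Theorem 3.4 (Slow growth is not enough).** *Let $\omega\ge2$ be nondecreasing and unbounded. For every learner there is a continuous distribution with $m\le\omega$ and $e^{-t}\le\bar F(t)\le e^{-t/2}$ such that, for every $n$, $\mathcal R=\infty$ almost surely.*

Together with Theorem 2.8, this shows that the class $\{F:m\le\omega\}$ can be learned uniformly in load exactly when $\omega$ is bounded.

*Proof.* Let $M_k=k!$ and $x_0=0$. Choose $t_k>x_{k-1}$ with $\omega(t_k)\ge2+M_k$, and set $x_k=t_k+4M_k$. Split $[t_k,x_k)$ into two half-open *zones* of length $2M_k$. A bit $\sigma_k$ selects one of them. Let $F_\sigma$ have hazard rate $0$ on the second half of each selected zone and hazard rate $1$ elsewhere. The stated tail bounds follow.

From any age, the expected remaining service at hazard rate $1$ is exactly $1$. Selected zones lying wholly ahead add at most $\sum_jM_je^{-M_j}<1$. Hence $m\le2+M_k$ in the $k$th selected zone, and $m\le2$ outside the selected zones. In particular, $m\le\omega$. At the midpoint $a_k$ of the $k$th selected zone, $m(a_k)\ge M_k$.

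Choose the load so that $1-\rho=\lambda H(x_k)$. Then $\lambda\le1$, and
$$w=\frac{\mathbb E[S^2]}{2H(x_k)}\ge\frac1{2\bar F(x_k)}\ge M_k,\qquad \frac{w_{a_k}}{w}\le\frac{H(x_k)}{H(a_k)}\le\frac2{M_k}.$$
So Lemma 3.1(a) gives $\mathbb E[N_{\rm Gittins}]\le5w/M_k$.

At this load, $w_{x_k}=(\frac12-o(1))w$ as $k\to\infty$, and the denominator in Lemma 3.1(b) with $x=x_k$ is at most $2m(y(x_k))$. If $y(x_k)$ misses the $k$th selected zone, then
$$\frac{\mathbb E[N_\pi]}{\mathbb E[N_{\rm Gittins}]}\ge\Big(\frac1{20}-o(1)\Big)\frac{M_k}{2+M_{k-1}}.$$
So infinitely many misses imply $\mathcal R=\infty$.

Now draw the bits independently and uniformly. Generate each sample as the age at which the cumulative hazard first exceeds an independent standard exponential $E_i$. That age is at most $2E_i$, so given the $E_i$, the samples depend on only finitely many bits. Condition also on those bits and on the learner's randomness.

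The policy is now fixed, and each remaining $k$ is a miss independently with probability at least $1/2$. Thus there are almost surely infinitely many misses. By Fubini's theorem, some fixed $\sigma$ has this property for every $n$. ∎

## 4. OPEN QUESTION: THE PRICE OF AN UNKNOWN TAIL TYPE

Theorem 2.8 has an explicit sample bound, but it assumes we know which rule to use. Corollary 2.9 removes that assumption at the cost of a nonexplicit constant $n_0$. Some additional cost seems unavoidable, because light and heavy tails can agree up to a very large age. Determining that cost is open.

Two smaller gaps also remain. Theorem 3.3 uses light distributions, so the heavy class alone might admit a better bound. Theorems 3.3 and 3.4 assume FCFS tie-breaking, and we have not extended them to other tie-breaking rules.
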